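# Tally: Private Quantile Estimation in the Two-Server Model without Secure Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Two non-colluding servers can release differentially private quantiles of client data with central-model accuracy. The best known maliciously secure protocol, Piquantε of Keller et al., uses a secure shuffle and about $n\log 2m$ secure comparisons for $m$ quantiles of $n$ records. It gives only approximate privacy and needs the quantiles to be well separated.

We present Tally, whose online phase uses no secure comparisons, multiplications or shuffles. After input-independent preprocessing, the servers exchange $O(m\log(|D|m/\beta))$ field elements, independently of $n$, where $D$ is the domain and $\beta$ the failure probability. Tally tolerates the same malicious adversary, satisfies pure computational $\epsilon$-differential privacy, and accepts arbitrary quantiles. Its rank error is $O((\log(|D|/\beta)+\log^2m)/\epsilon)$, which also improves on Piquantε.

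## 1 Introduction

Latency percentiles, income deciles and clinical reference ranges are quantiles of records held by many different people. Differential privacy (DP) limits what such statistics reveal about any one person. The most accurate DP algorithms, however, assume a curator who sees every record. The two-server model replaces the curator by two servers, only one of which needs to be honest.

The state of the art for quantiles in this model is Piquantε, by Keller, Imola, Boninsegna, Pagh and Roy Chowdhury [1]. It attains the error of the central algorithm of Imola et al. [2] against a malicious server. To do so, it shuffles the records and routes each one into a bucket by secure comparisons. Every client therefore adds to the interaction between the servers, although the output has only $m$ entries.

**Our Contributions.** We show that this interaction can be made independent of the number of clients, and we strengthen the privacy and utility guarantees at the same time. The table compares our main result, Theorem 9, with the privacy, utility and runtime theorems of [1].

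| | Piquantε [1] | Tally |
|---|---|---|
| Secure comparisons | $n\log 2m$, plus partial sorting | $0$ |
| Secure shuffle | of all records | none |
| Online server-to-server communication | at least linear in $n$ | $O(m\log\frac{\lvert D\rvert m}{\beta})$ field elements |
| Computational DP | $(\epsilon,O(\delta))$ | $(\epsilon,0)$ |
| Rank error, times $\epsilon$ | $O(\log\frac{\lvert D\rvert m}{\beta}+\log m\log\frac m\beta)$ | $O(\log\frac{\lvert D\rvert}{\beta}+\log^2m)$ |
| Gap between quantiles | required | not required |

The main new ingredient is an algorithm that reaches this error while seeing only interval counts with additive, data-independent noise. Existing function secret sharing techniques let two servers produce such counts cheaply. The number of counts is optimal up to a constant in the usual parameter range (Proposition 8).

Under $(\epsilon,\delta)$-DP, a variant with the same costs has error growing only as $\sqrt{\log|D|}$ in the domain size (Theorem 10). Another variant needs no preprocessing at all. It keeps privacy against malicious parties and is accurate when the protocol is followed (Theorem 11).

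These gains have a price. With $L=\Theta(\log(|D|m/\beta))$, the servers interact for $O(L)$ rounds, and each makes $O(nmL)$ local calls to a pseudorandom generator (PRG). Local work per record is thus linear in $m$, whereas the bucketing of [1] is logarithmic in $m$. Preprocessing includes one key of $O(\lambda\log|D|)$ bits per client and server, for security parameter $\lambda$. Our results are asymptotic: the constants are large and we report no implementation.

## 2 Background

### 2.1 Cryptographic Primitives

**Secure Computation.** We use the standard real/ideal definition of security with abort against a static, active adversary [23]. All size parameters are polynomial in $\lambda$, as are $1/\epsilon$, $\log(1/\beta)$ and $\log(1/\delta)$.

**Incremental Distributed Point Functions (IDPFs).** We use the following result for $\mathbb G=\mathbb F_p$ and $\mathbb G=\mathbb F_p^3$, with $\log p=O(\lambda)$.

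**Lemma 1** (Boneh et al. [3]). *Assume a PRG exists. For $\mu\in\{0,1\}^\ell$ and $\Gamma\in\mathbb G$, an efficient algorithm $\mathsf{Gen}(\mu,\Gamma)$ outputs keys $K_0,K_1$ of $O(\lambda\ell)$ bits with the following properties.*

- *For each nonempty string $u$ of length at most $\ell$, the sum $\mathsf{Eval}(K_0,u)+\mathsf{Eval}(K_1,u)$ is $\Gamma$ if $u$ is a prefix of $\mu$, and $0$ otherwise.*
- *For every $(\mu,\Gamma)$, either key alone is computationally indistinguishable from a key simulated without $(\mu,\Gamma)$.*
- *Given the state of the evaluation at $u$, evaluating at $u0$ or $u1$ takes $O(1)$ PRG calls.*

### 2.2 Differential Privacy

Neighboring datasets differ by the substitution of one record. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in Y]\le e^\epsilon\Pr[\mathcal M(X')\in Y]+\delta$ for all neighbors $X,X'$ and all events $Y$.

An ideal functionality is DP if, for every adversary, the joint output of the adversary and the honest parties is DP in the honest records. As in [1, 4], a protocol is *computationally DP* if it securely computes such a functionality.

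**Discrete Laplace Noise.** The distribution $\mathsf{DLap}(s)$ gives $z\in\mathbb Z$ probability proportional to $e^{-|z|/s}$. It satisfies $\Pr[|z|>t]\le2e^{-t/s}$. Adding independent samples to an integer vector of $\ell_1$-sensitivity $\Delta$ is $(\Delta/s,0)$-DP.

**Continual Counting.** We use a reweighted form of the binary tree noise [5, 6]. A *block vector* equals $1$, or equals $-1$, on a set of consecutive coordinates, and is zero elsewhere. Logarithms are base 2.

**Lemma 2.** *Let $N\ge1$ and $H=\lfloor\log N\rfloor+1$. There is an efficiently samplable distribution $\mathsf{CC}_\epsilon(N)$ on $\mathbb Z^N$ such that $\mathbf Z\sim\mathsf{CC}_\epsilon(N)$ satisfies:*

- *$\Pr[\mathbf Z=\mathbf z+\mathbf e]\le e^\epsilon\Pr[\mathbf Z=\mathbf z]$ for every $\mathbf z$ and every block vector $\mathbf e$;*
- *$\Pr[\|\mathbf Z\|_\infty>(24H^2+2t)/\epsilon]\le2e^{-t}$ for every $t\ge0$.*

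The proof is in App. A.

## 3 Problem Statement

**Notations.** The domain is $D=\{0,\dots,d-1\}$ with $d=2^\ell\ge2$, after padding if necessary. We identify it with $\{0,1\}^\ell$. For $X\in D^n$ and $0\le t\le d$, let $F(t)=|\{i:x_i<t\}|$. The error of $v\in D$ for a real rank $r$ is

$$\mathsf{err}(v,r)=\max\{0,\;F(v)-r,\;r-F(v+1)\}.$$

This definition allows repeated records. For distinct records it is within $1$ of the error $|F(v+1)-r|$ used in [1]. Since $F$ is monotone, the points with error at most a given bound form an interval.

**Setting.** Client $i$ holds $x_i$. Given public $q_1,\dots,q_m\in(0,1)$, $\epsilon>0$ and $\beta\in(0,1/2]$, servers $S_0,S_1$ must output $v_1,\dots,v_m$ with small $\max_i\mathsf{err}(v_i,q_in)$.

The input procedure of [1, App. B.1] uses a dealer, who provides the servers with shared masks and MAC keys. Each client fetches its mask from the servers, returns its masked record, and goes offline. We keep this pattern. Our dealer also provides IDPF keys and shared noise.

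The dealer receives no messages, and its output is independent of the data. It can therefore be replaced by an actively secure two-party computation run in advance, assuming oblivious transfer [23]. Our online bounds do not include that computation.

**Threat Model.** As in [1], a polynomial-time adversary $\mathcal A$ actively corrupts at most one server and any number of clients, and may cause an abort. Channels are private and authenticated.

## 4 Technical Overview

### 4.1 Naive Approach

Suppose the servers can obtain a noisy count of any interval. Three natural ways to use this lose accuracy.

- Running $m$ separate binary searches may count one record $m\log|D|$ times, and the noise must grow by the same factor.
- Adding tree noise over the whole domain, as in [8], gives each count a standard deviation of order $\log^{3/2}|D|/\epsilon$.
- Finding the middle quantile and recursing on both sides, as in [7], multiplies the $\log|D|$ term by at least the recursion depth.

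### 4.2 Tally: Key Ideas

**1. Separate the targets coarsely first.** We round the target ranks to multiples of the desired error $\alpha$. To split them into groups of size $O(g)$, it is enough to locate every $g$-th target with error $g\alpha$. This tolerance means that coarse stages use a geometrically small share of the privacy budget. Each stage measures the ranks of the current cut points afresh, so errors do not accumulate.

**2. Let searches recover from mistakes.** Making every step of a search reliable would cost an extra logarithmic factor. We allow a constant fraction of bad steps and backtrack, following Feige et al. [9]. Near the target, a noisy count may give no reliable direction, but then the probed point is itself a good answer. The search records it as a vote and finally returns the median vote.

**3. Branch widely in coarse stages.** Coarse stages run few searches, so they can afford a search tree of large fan-out. The numbers of rounds in the successive stages then sum to $O(L)$.

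**4. Authenticate counts through the masks.** An IDPF key for a client's mask lets the servers test locally whether its record has a given prefix. Placing MAC keys in the payload authenticates all resulting counts [11, 12]. Any $\ell$-bit message from a client encodes a valid record, so no well-formedness proof is needed.

## 5 Tally: Ideal Functionalities

We first describe the search for one target and then combine the searches. Fix a prime $p>2(n+m\alpha)$, where $\alpha$ is defined in Sec. 5.2. An *answer* to an interval is its count plus noise, reduced modulo $p$ into $(-p/2,p/2)$.

### 5.1 Search

The search runs on a tree with root $[0,d)$ and a parameter $k$. A node of length $2^i>1$ has $2^{\min(k,i)}$ children of equal length, so the depth is $\lceil\ell/k\rceil$. The *probes* of a node are the endpoints $t_0<\dots<t_c$ of its children. The probes of a leaf are its own two endpoints.

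> **Procedure $\mathsf{Search}$**
>
> **Input.** A rank $r$; a cell $[a,a')$; an estimate $\hat F(a)$; parameters $k,T,w$.
>
> Start at the root and perform $T$ steps. In each step, obtain a fresh answer $A(t)$ to $[a,t)$ for every probe $t\in(a,a')$ of the current node, and set $e(t)=\hat F(a)+A(t)-r$. Set $e(t)=-\infty$ for $t\le a$ and $e(t)=+\infty$ for $t\ge a'$. Then apply the first rule that fits.
>
> 1. If $|e(t_i)|\le w$ for some $i$, vote for the first such $t_i$ and stay.
> 2. If $e(t_0)>0$ or $e(t_c)<0$, move to the parent.
> 3. If the node is a leaf, vote for $t_0$ and stay.
> 4. Move to the first child $[t_{i-1},t_i)$ with $e(t_i)>0$.
>
> **Output.** The lower median of the votes, or $a$ if there are none.

Rule 2 never applies at the root, so the procedure is well defined for arbitrary answers.

**Utility Analysis.** Call a step *clean* if each of its answers is within $w$ of the true count, and *dirty* otherwise.

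**Lemma 3.** *Suppose $\hat F(a)\le r<\hat F(a')$, where $\hat F(a)$ and $\hat F(a')$ are within $w$ of $F(a)$ and $F(a')$. If $T\ge4\lceil\ell/k\rceil$ and fewer than $T/4$ steps are dirty, then the output $v$ satisfies $\mathsf{err}(v,r)\le3w$.*

### 5.2 Putting It All Together

Set

$$L=\ell+\lceil\log(4m/\beta)\rceil,\qquad \alpha=\frac{C\,(L+\log^2(2m))}{\epsilon}.$$

The constant $C=6\cdot10^5$ suffices, and we have not optimized it. The *targets* $0\le r_1<\dots<r_M<n$ are the distinct values among $\alpha\lfloor q_in/\alpha\rfloor$. They are at least $\alpha$ apart, and $M\le m$.

Stage $j\ge0$ uses these parameters.

| Role | Value |
|---|---|
| Stride | $g_j=2^{j(j+1)/2}$ |
| Active targets | $R_j=\{r_i: g_j\text{ divides }i\}$ |
| Fan-out | $B_j=2^{k_j}$, where $k_j=1+\lfloor j^2/4\rfloor$ |
| Steps per search | $T_j=4\lceil L/k_j\rceil$ |
| Tolerance | $w_j=g_j\alpha/3$ |
| Searches allowed per cell | $\Lambda_j=3\cdot2^{j+1}+3$ |
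| Budget | $\epsilon_j=\epsilon/2^{j+2}$ |
| Noise scale | $s_j=4\Lambda_jB_jT_j/\epsilon_j$ |

Let $J$ be the least index with $g_J>M$, so that $R_J=\varnothing$.

> **Ideal Functionality $\mathcal F_{\mathsf{Tally}}$**
>
> **Input.** One record per client. The adversary chooses those of corrupt clients.
>
> For $j=J-1,\dots,0$:
>
> 1. The *cuts* are $0$, $d$, and the points $v_{j+1}(r)$ and $v_{j+1}(r)+1$ for $r\in R_{j+1}$. Consecutive distinct cuts $a<a'$ define the *cells* $[a,a')$.
> 2. Set $\hat F(0)=0$ and $\hat F(d)=n$. If $R_{j+1}\neq\varnothing$, draw $\mathbf Z\sim\mathsf{CC}_{\epsilon_j}(2|R_{j+1}|)$. For the $i$-th smallest interior cut $t$, let $\hat F(t)$ be the answer to $[0,t)$ with noise $Z_i$.
> 3. Assign each $r\in R_j$ to the first cell $[a,a')$ with $\hat F(a')>r$. Then $\hat F(a)\le r<\hat F(a')$.
> 4. In each cell of length above $1$, run $\mathsf{Search}$ for the $\Lambda_j$ smallest assigned targets, or for all of them if there are fewer. Use parameters $k_j,T_j,w_j$ and independent $\mathsf{DLap}(s_j)$ noise. All searches advance in parallel. Let $v_j(r)$ be the result for $r$.
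> 5. For every other $r\in R_j$, let $v_j(r)$ be the left endpoint of its cell.
>
> **Output.** Send all answers to $\mathcal A$. Unless it aborts, give the servers $v_i=v_0(\alpha\lfloor q_in/\alpha\rfloor)$ for $i\in[m]$.

Stage $j$ consists of $1+T_j$ rounds of answers. The queries and the output are deterministic functions of earlier answers.

**Privacy Analysis.** The limit $\Lambda_j$ bounds the number of queries containing any record, even when earlier stages have failed. This is why no $\delta$ is needed.

**Theorem 4.** *$\mathcal F_{\mathsf{Tally}}$ is $(\epsilon,0)$-DP. This remains true if $\mathcal A$ sees the answers after each round and may replace them arbitrarily before the computation continues.*

**Utility Analysis.** With high probability the limit $\Lambda_j$ is never exceeded, and Lemma 3 applies to every search.

**Theorem 5.** *For every dataset and every set of quantiles, with probability at least $1-\beta$,*

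$$\max_i\mathsf{err}(v_i,q_in)\le2\alpha=O\!\left(\frac{\log(|D|/\beta)+\log^2m}{\epsilon}\right).$$

*The same holds if each noise draw is replaced by the sum of two independent draws.*

Privacy proofs are in App. B, and utility proofs in App. C.

## 6 Tally: Protocols

### 6.1 Secure Counting

Take $p>2^\lambda$ with $\log p=O(\lambda)$. Server $S_b$ holds a uniform MAC key $\gamma_b\in\mathbb F_p$. Put $\Gamma=(1,\gamma_0,\gamma_1)$, and write $\langle z\rangle$ for an additive sharing of $z\Gamma$. Such sharings can be added locally.

Let $\mathbb K$ be a prime field of size between $2^{\ell+\lambda}$ and $2^{\ell+\lambda+1}$. We protect the masks in transit with the manipulation detection code of Cramer et al. [13].

> **Protocol $\Pi_{\mathsf{Tally}}$**
>
> **Preprocessing.**
>
> 1. The dealer gives $\gamma_b$ to $S_b$.
> 2. For each client $i$, it draws uniform $\mu_i\in\{0,1\}^\ell$ and $\kappa_i\in\mathbb K$. It distributes keys $(K_{i,0},K_{i,1})\leftarrow\mathsf{Gen}(\mu_i,\Gamma)$ and random additive shares of $(\mu_i,\kappa_i,\kappa_i^3+\mu_i\kappa_i)\in\mathbb K^3$.
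> 3. It draws the noise of $\mathcal F_{\mathsf{Tally}}$: the vectors $\mathbf Z$, and one value for each stage, active target, step and probe position. It distributes a random sharing $\langle\eta\rangle$ of each noise value $\eta$.
>
> **Input.**
>
> 4. Client $i$ fetches both shares of its triple and checks that their sum has the form $(\mu,\kappa,\kappa^3+\mu\kappa)$ with $\mu\in D$. If so, it sends $y_i=x_i\oplus\mu$ to both servers. Otherwise it sends $\bot$.
> 5. A server aborts if some client's message is not an $\ell$-bit string. Server $S_0$ draws $\xi\in\mathbb K$ and sends $(\xi,\sum_iy_i\xi^i)$. Server $S_1$ aborts if this disagrees with its own copies.
>
> **Counting.** For a nonempty prefix $u$, server $S_b$ computes locally
> $$\sum_{i=1}^n\mathsf{Eval}\big(K_{i,b},\,u\oplus y_i[1..|u|]\big).$$
> For $t<d$, it adds these values over the dyadic decomposition of $[0,t)$ to get its share of $\langle F(t)\rangle$.
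>
> **Opening.** The servers follow the rounds of $\mathcal F_{\mathsf{Tally}}$. To answer $[a,t)$, they form $\langle z\rangle=\langle F(t)\rangle-\langle F(a)\rangle+\langle\eta\rangle$. Server $S_b$ receives the other server's shares of $z$ and $\gamma_bz$, and reconstructs both. It aborts unless the second is $\gamma_b$ times the first.
>
> **Output.** Each server computes $v_1,\dots,v_m$ from the answers. A server that aborts notifies the other.

Counting is correct because $u$ is a prefix of $y_i\oplus\mu_i$ exactly when $u\oplus y_i[1..|u|]$ is a prefix of $\mu_i$. The dealer samples all noise to within statistical distance $2^{-\lambda}$.

### 6.2 Security Analysis

**Theorem 6.** *Assume a PRG exists. Then $\Pi_{\mathsf{Tally}}$ securely computes $\mathcal F_{\mathsf{Tally}}$ against an active adversary corrupting at most one server and any number of clients.*

In particular, a corrupt server has no influence on the noise. The proof is in App. B.

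### 6.3 Runtime Analysis

**Theorem 7.** *The servers open $O(mL)$ answers in $O(L)$ rounds and exchange $O(\lambda mL)$ bits. Each makes $O(nmL)$ PRG calls and receives $O(\lambda(n\ell+mL))$ bits of preprocessing. Each client downloads $O(\ell+\lambda)$ bits and sends $\ell$ bits to each server.*

**Proposition 8.** *Let $m$ divide both $n$ and $d$, and let $q_i=(i-\frac12)/m$. Suppose an algorithm accesses the data through at most $K$ adaptive interval counts, even exact ones. If on every dataset it has error below $n/(2m)$ with probability at least $1/2$, then $K\ge m\log_3(d/m)-1$.*

Thus our number of counts is optimal up to a constant when $d\ge m^2$, $\beta\ge d^{-O(1)}$ and $n>4m\alpha$. The proposition concerns algorithms based on interval counts, and is not a lower bound for arbitrary protocols. Both proofs are in App. C.

Theorems 4–7 together give the main result.

**Theorem 9 (Main).** *Assume a PRG exists. For any $m$ quantiles, $\Pi_{\mathsf{Tally}}$ has the following properties against an active adversary corrupting at most one server and any number of clients.*

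1. *It satisfies $(\epsilon,0)$-computational DP.*
2. *Except with probability $\beta+\mathrm{negl}(\lambda)$, an honest server either aborts or outputs estimates with error $O((\log(|D|/\beta)+\log^2m)/\epsilon)$. Here each corrupt client contributes one record, fixed before any answer is opened. There is no abort if all parties follow the protocol.*
3. *Its online phase uses no secure comparison, multiplication or shuffle. The servers exchange $O(m\log(|D|m/\beta))$ field elements in $O(\log(|D|m/\beta))$ rounds.*

### 6.4 Extensions

**Gaussian Noise.** Under the approximate privacy notion of [1], the dependence on the domain improves further.

**Theorem 10.** *For $\epsilon\le1$ and $0<\delta\le1/2$, a variant of the protocol satisfies Theorem 9 with $(\epsilon,\delta)$-computational DP and error*

$$O\!\left(\frac{\sqrt{\log(1/\delta)}}{\epsilon}\Big(\sqrt{\log|D|}+\log(2m)\sqrt{\log(2m/\beta)}\Big)\right).$$

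**No Preprocessing.** As in [3], client $i$ can run $\mathsf{Gen}(x_i,1)$ over $\mathbb F_p$ itself and send one key to each server. Here $p$ is the least prime above $2(n+m\alpha)$. To answer a query, each server adds its own draw of the noise to its share of the count and sends the result to the other.

**Theorem 11.** *Assume a PRG exists. This protocol uses no dealer, one message from each client to each server, and $O(mL\log p)$ bits of server-to-server communication in total. It satisfies $(\epsilon,0)$-computational DP against the adversary of Theorem 9. If all parties follow it, its error is at most $2\alpha$ except with probability $\beta+\mathrm{negl}(\lambda)$.*

Both extensions are proved in App. D.

## 7 Related Work

**Private quantile estimation.** Dwork et al. [16] answer all interval queries under pure DP with error $O((\log|D|+\log^2n)/\epsilon)$ at constant confidence. Kaplan, Schnapp and Stemmer [7] find $m$ quantiles by recursive splitting. Imola et al. [2] use continual counting to obtain the additive bound $O((\log|D|+\log^2m)/\epsilon)$. Their pure-DP version needs a gap of order $m\log m\log|D|/(\epsilon n)$. Our stages draw on both recursive splitting and continual counting. For continual counting itself, the squared logarithm is now known to be necessary under pure DP [17, 18].

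Search with unreliable answers goes back at least to [9, 10]. Its use for a single private quantile or threshold is known; see [19, App. A.4] and [20]. Our contribution is the schedule that runs $m$ such searches with additive error, $O(mL)$ counts and $O(L)$ rounds.

**Distributed DP.** Böhler and Kerschbaum [24] compute one private median with semi-honest parties. Piquantε [1] is the closest work. We take from it the principle of releasing private intermediate statistics to save cryptographic work, and the use of continual counting to estimate the ranks of cell boundaries.

The cryptographic components of Tally are known. Poplar [3] introduced IDPFs and used prefix counts to find heavy hitters. Masked inputs and authenticated payloads come from [11, 12]. Cheng et al. [14] apply IDPFs to exact maxima and ranked elements, and Agarwal et al. [15] use function secret sharing for semi-honest sorting and selection. Barczewski, Mawass and Ramon [8] combine function secret sharing with binary search over a noisy distribution function. Their noise has variance $\Theta(\log^3|D|/\epsilon^2)$ per count, so it does not reach the central rate for quantiles.

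## 8 Conclusion

Two servers can estimate many private quantiles with malicious security and central-model accuracy by opening only noisy counts, whose number is independent of the number of clients. Two questions remain. One is whether the same communication is possible with local work $\tilde O(n+m)$ from symmetric-key primitives. The other is how far the constants can be reduced.

## A Details of Continual Counting

*Proof of Lemma 2.* Let $s=4H/\epsilon$. Draw independent $\nu_I\sim\mathsf{DLap}(s)$ for the dyadic subintervals $I$ of $\{1,\dots,2^H\}$ with lengths $1,2,\dots,2^{H-1}$. For $i\le N<2^H$, let $Y_i$ be the sum of $\nu_I$ over the dyadic decomposition of $\{1,\dots,i\}$. This sum has at most $H$ terms.

A block vector $\mathbf e$ consists of the first $N$ prefix sums of a vector $\mathbf u\in\mathbb Z^{2^H}$ with one entry $1$, one entry $-1$, and zeros elsewhere. Adding $\sum_{i\in I}u_i$ to each $\nu_I$ is a bijection from $\{\mathbf Y=\mathbf z\}$ to $\{\mathbf Y=\mathbf z+\mathbf e\}$. It changes at most $2H$ of the $\nu_I$, each by $1$. Hence the two events have probabilities within a factor $e^{\epsilon/2}$.

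With $y=e^{-1/(2s)}$, summing geometric series gives

$$\mathbb E\,e^{\nu_I/(2s)}=\frac{(1-y^2)^2}{(1-y)(1-y^3)}=\frac{(1+y)^2}{1+y+y^2}\le\frac43.$$

Put $\tau=6sH=24H^2/\epsilon$. Markov's inequality and a union bound give

$$\Pr[\|\mathbf Y\|_\infty>\tau]\le2N(4/3)^He^{-3H}\le2e^{-2H}<\tfrac12.$$

To sample $\mathbf Z$, draw $\mathbf Y$ repeatedly and accept it with probability

$$\phi(\mathbf Y)=\exp\!\big(-\tfrac\epsilon2\max\{0,\|\mathbf Y\|_\infty-\tau\}\big).$$

Each trial succeeds with probability at least $1/2$, and $\Pr[\mathbf Z=\mathbf z]=\Pr[\mathbf Y=\mathbf z]\,\phi(\mathbf z)/\mathbb E\phi(\mathbf Y)$. Adding a block vector changes $\phi$ by a factor of at most $e^{\epsilon/2}$, which proves the first claim. If $\|\mathbf z\|_\infty>\tau+2t/\epsilon$, then $\phi(\mathbf z)\le e^{-t}$, which proves the second. ∎

## B Privacy Proofs

### B.1 Proof of Theorem 4

The corrupt records are chosen before $\mathcal A$ sees anything, so we may fix them. Fix also an arbitrary history of earlier answers and replacements. It determines the queries of the next round.

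In Step 2 of stage $j$, substituting one record changes the vector of counts by zero or by a block vector. The first property of Lemma 2 also holds for any initial segment of $\mathbf Z$: extend the block vector by zeros and sum over the unused coordinates. So this round is $(\epsilon_j,0)$-DP.

In a round of Step 4, each search queries at most $B_j+1\le2B_j$ intervals, all inside its own cell. The cells are disjoint and each hosts at most $\Lambda_j$ searches. A substitution therefore changes at most $4\Lambda_jB_j$ counts, each by $1$. By the choice of $s_j$, the round is $(\epsilon_j/T_j,0)$-DP.

Each round uses fresh noise, so adaptive composition gives a total of $\sum_j2\epsilon_j\le\epsilon$. Modular reduction, the estimates and the decision to abort are post-processing. ∎

### B.2 Proof of Theorem 6

Suppose $S_1$ is corrupt. The case of $S_0$ is the same, since Step 5 uses only the $y_i$ and the simulator can perform either role in it.

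**Simulator.** The simulator gives $\mathcal A$ a uniform $\gamma_1$, uniform shares of the triples and the noise, and simulated keys $K_{i,1}$ for all clients. It then proceeds as follows.

- For a corrupt client, it draws $\mu_i,\kappa_i$ and supplies the matching share of $S_0$. When that client sends $y_i$ to $S_0$, it extracts $x_i=y_i\oplus\mu_i$.
- For an honest client, it sends a uniform $y_i$ if $\mathcal A$ supplied its prescribed share of the triple, and $\bot$ otherwise.
- It performs Step 5. If there is no abort, it submits the extracted records and receives the answers.
- For each answer $z$ in turn, it computes the prescribed share $(f,f_0,f_1)$ of $S_1$, using the keys and noise shares of $S_1$ and the $y_i$ received by $S_0$. It sends $(z-f,\ \gamma_1z-f_1)$. It aborts unless $\mathcal A$ sends $(f,f_0)$. Answers are processed one round at a time.

We pass from the real execution to this simulation through three hybrids. Sampling the noise exactly changes the real execution by at most $2^{-\lambda}$.

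**Hybrid 1.** Define the effective records $y_i\oplus\mu_i$ from the copies held by $S_0$. For each query of $S_0$, let $z$ be the noisy count on these records, and compute its share as $z\Gamma-(f,f_0,f_1)$. By the correctness in Lemma 1, this changes nothing.

The keys $K_{i,0}$ are now unused, and $S_0$ sends $(z-f,\gamma_1z-f_1)$. If $\mathcal A$ sends $(f+\Delta,f_0+\Delta')$, then $S_0$ accepts exactly when $\Delta'=\gamma_0\Delta$.

**Hybrid 2.** Replace the keys $K_{i,1}$ by simulated keys, one at a time. Each replacement is indistinguishable by Lemma 1, even given $\mu_i$ and $\Gamma$.

**Hybrid 3.** Reject every altered opening, and every altered triple sent to an honest client.

In Hybrid 2, $\gamma_0$ affects the execution only through the test $\Delta'=\gamma_0\Delta$. The first nonzero pair $(\Delta,\Delta')$ is therefore independent of $\gamma_0$, and it passes with probability at most $1/p$.

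Similarly, an offset $(\Delta_1,\Delta_2,\Delta_3)\ne0$ to an honest client's triple is independent of $(\mu_i,\kappa_i)$. It passes only if

$$3\Delta_2\kappa_i^2+(3\Delta_2^2+\Delta_1)\kappa_i+\Delta_2^3+(\mu_i+\Delta_1)\Delta_2-\Delta_3=0.$$

The left side is a nonzero polynomial of degree at most two in $\kappa_i$, so this has probability at most $2/|\mathbb K|$. Hence Hybrids 2 and 3 are within statistical distance $1/p+2n/|\mathbb K|$.

In Hybrid 3, an honest client's effective record is $x_i$. Its mask appears only in $y_i$, which is therefore uniform. The noise is independent of everything $\mathcal A$ sees before the first opening. Thus Hybrid 3 is the ideal execution. Each transition remains valid when the effective records are appended to the output, so Theorem 5 transfers to those records.

**Both servers honest.** Here $\mathcal A$ sees only the triple shares of corrupt clients, which the simulator samples itself. It aborts if a message is invalid or the two copies of some $y_i$ differ. Otherwise it submits $y_i\oplus\mu_i$ for each corrupt client. In the real execution, differing copies pass Step 5 with probability at most $n/|\mathbb K|$. With equal copies, every opening is correct. ∎

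## C Utility and Runtime Proofs

### C.1 Proof of Lemma 3

Let $e^*$ be the function $e$ computed from exact counts. It is nondecreasing on $\{0,\dots,d\}$, and

$$|e^*(t)-(F(t)-r)|\le w\qquad\text{for }a<t<a'.\tag{1}$$

Let $v^*$ be the largest $t$ with $e^*(t)\le0$, so $a\le v^*<a'$. Then $F(v^*)\le r+w$. This follows from (1) if $v^*>a$, and from $\hat F(a)\le r$ if $v^*=a$. Likewise $F(v^*+1)\ge r-w$, by (1) or by $\hat F(a')>r$. Hence $\mathsf{err}(v^*,r)\le w$.

Call a vote *good* if its error is at most $3w$, and consider a clean step. If Rule 1 applies, then $|e^*(t_i)|\le2w$. By (1), $|F(t_i)-r|\le3w$, so the vote is good.

Otherwise $|e|>w$ at every probe, so $e$ and $e^*$ have the same sign at every probe. Rule 2 then applies exactly when the node does not contain $v^*$. Rule 3 votes for $v^*$, and Rule 4 enters the child containing $v^*$. So every clean step either casts a good vote and stays, or moves one edge closer to the leaf $\{v^*\}$.

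Let $E<T/4$ be the number of dirty steps. The distance to $\{v^*\}$ starts at $h=\lceil\ell/k\rceil\le T/4$, and a dirty step increases it by at most one. Thus at most $h+E$ clean steps move, and the number of good votes is at least

$$T-E-(h+E)>T/4>E.$$

There are at most $E$ other votes. The points with error at most $3w$ form an interval, and this interval holds a strict majority of the votes. It therefore contains their lower median. ∎

### C.2 Proof of Theorem 5

We first bound the number of targets in a cell.

**Lemma 12.** *Suppose $\mathsf{err}(v_{j+1}(r),r)\le g_{j+1}\alpha$ for all $r\in R_{j+1}$, and $|\hat F-F|\le w_j$ at all cuts of stage $j$. Then each cell of length above $1$ is assigned at most $\Lambda_j$ targets.*

*Proof.* Write $g=g_{j+1}$, and let $[a,a')$ be such a cell. For $r\in R_{j+1}$, the point $v=v_{j+1}(r)$ forms a cell by itself, so $v+1\le a$ or $v\ge a'$. In the first case $r\le F(a)+g\alpha$. In the second, $r\ge F(a')-g\alpha$.

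The open interval $(F(a)+g\alpha,\,F(a')-g\alpha)$ therefore contains no target whose index is divisible by $g$. So it contains at most $g-1$ targets.

All assigned targets lie in $W=[F(a)-w_j,F(a')+w_j]$. Outside that open interval, $W$ is covered by two intervals of length at most $(g+g_j)\alpha$. Each holds at most $g+g_j+1$ targets. Hence $W$ contains at most $3g+2g_j+1\le\Lambda_jg_j$ targets. Their indices are consecutive, so at most $\Lambda_j$ of them are divisible by $g_j$. ∎

**Parameters.** We have $g_j\ge2^j$, which gives $J\le1+\log m\le m$ and $\sum_j|R_j|\le2m$. For $j<J$ we have $g_j\le m$, so $k_j\le1+\log m\le L$. Using also $\Lambda_j\le9\cdot2^j$, we get

$$4L\le k_jT_j\le8L,\qquad 2^{j+2}\Lambda_jB_j\le72\cdot2^{3j/2-j^2/4}g_j\le343\,g_j.\tag{2}$$

It follows that $s_jk_j\le32\cdot343\,g_jL/\epsilon$. By the choice of $C$, we get $w_j\ge17s_jk_j$. Moreover $n+w_j<p/2$, so modular reduction leaves unchanged every answer whose noise is at most $w_j$ in absolute value.

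**Noise.** Regard all noise as drawn in advance, with $B_j+1$ values for each step of each potential search in stage $j$. The following bounds cover both one draw and the sum of two.

For the cuts, $2|R_{j+1}|\le m$, so $H\le\log(2m)$. Apply Lemma 2 with $t=L+2$. Except with probability $4e^{-L-2}\le\beta/(4m)$, all cut noise in stage $j$ is at most

$$2(24H^2+2L+4)/\epsilon_j\le192(H^2+L)g_j/\epsilon\le w_j.$$

For one search step, the probability that some noise value exceeds $w_j$ in absolute value is at most

$$8B_je^{-w_j/(2s_j)}\le8B_j2^{-12k_j}\le(2B_j)^{-4}.\tag{3}$$

These events are independent across steps. The probability that at least $T_j/4$ of them occur in one search is at most

$$2^{T_j}(2B_j)^{-T_j}=2^{-k_jT_j}\le2^{-4L}\le\beta/(4m).$$

There are at most $m$ stages and $2m$ searches. So with probability at least $1-\beta$, in every stage $j$ all cut estimates are within $w_j$, and each search has fewer than $T_j/4$ dirty steps.

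**Induction.** On this event we show, by downward induction on $j$, that $\mathsf{err}(v_j(r),r)\le g_j\alpha$ for all $r\in R_j$. The claim is vacuous for $j=J$.

Assume it for $j+1$. A target assigned to a cell $[a,a+1)$ receives $a$, and $\hat F(a)\le r<\hat F(a+1)$ gives error at most $w_j$. Every other target gets a search, by Lemma 12. Its error is at most $3w_j=g_j\alpha$, by Lemma 3.

At $j=0$, every target has error at most $\alpha$. Rounding the ranks adds at most $\alpha$. ∎

### C.3 Proof of Theorem 7

Since $B_j/g_j\le2^{1-j^2/4}$ and $T_j\le4L$, the number of noise values, and hence of answers, is at most

$$\sum_{j<J}\Big(2|R_{j+1}|+|R_j|(B_j+1)T_j\Big)\le2m+8mL\sum_{j\ge0}\frac{B_j}{g_j}=O(mL).$$

Each answer costs four elements of $\mathbb F_p$, and Step 5 of the protocol costs $O(\ell+\lambda)$ bits. Since $\sum_j1/k_j$ converges, the number of opening rounds is

$$\sum_{j<J}(1+T_j)\le5J+4L\sum_{j\ge0}\frac1{k_j}=O(L).$$

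For the local work, each server caches its evaluation states at visited nodes of the binary prefix tree. A new node costs $O(n)$ PRG calls. A cut needs at most $2\ell$ new nodes, and there are at most $2m$ interior cuts over all stages.

A search step expands the $k_j$ binary levels below its current node, which is at most $2B_j$ nodes. For a probe $t$, every piece of the decomposition of $[0,t)$ is a child of a binary node that this search has already expanded. So $O(mL)$ nodes are evaluated in total.

The preprocessing and client costs follow from Lemma 1 and the protocol description. ∎

### C.4 Proof of Proposition 8

Split $D$ into $m$ equal blocks. Choose an independent uniform point $z_i$ in block $i$, and let $X$ contain $n/m$ copies of each $z_i$. Every $v\ne z_i$ has $\mathsf{err}(v,q_in)\ge n/(2m)$, so a successful algorithm recovers all the $z_i$.

A fixed interval partly covers at most two blocks, so its count takes at most three values on this family. With its coins fixed, the algorithm has at most $3^K$ possible outputs. Its success probability is therefore at most $3^K(m/d)^m$, and the bound follows. ∎

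## D Proofs of the Extensions

### D.1 Proof of Theorem 10

We use the following facts about zero-concentrated DP (zCDP).

- The discrete Gaussian with parameter $\sigma^2$ satisfies $\mathbb Ee^{\theta z}\le e^{\theta^2\sigma^2/2}$. Adding independent samples to an integer vector of $\ell_2$-sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP [21].
- The parameters of zCDP add under adaptive composition, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP [22].

Set $\rho=\epsilon^2/(9\ln(1/\delta))$, $\rho_j=\rho/2^{j+2}$, and

$$\alpha=C\Big(\sqrt L+\log(2m)\sqrt{\log(2m/\beta)}\Big)\Big/\sqrt\rho.$$

For searches, use discrete Gaussian noise with $\sigma_j^2=2\Lambda_jB_jT_j/\rho_j$. For cuts, use the vector $\mathbf Y$ of App. A without reweighting, with each $\nu_I$ a discrete Gaussian of parameter $H/\rho_j$.

The cut estimates are a post-processing of noisy counts of dyadic groups of cells, whose squared sensitivity is at most $2H$. A search round has squared sensitivity at most $4\Lambda_jB_j$. Stage $j$ is thus $2\rho_j$-zCDP. The total is at most $\rho$, which implies $(\epsilon,\delta)$-DP.

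By (2), $k_j\sigma_j^2\le16\cdot343\,g_jL/\rho$, so $w_j^2\ge32k_j\sigma_j^2$. Some noise value in a given step exceeds $w_j$ with probability at most $4B_je^{-w_j^2/(2\sigma_j^2)}\le(2B_j)^{-4}$, which recovers (3).

Each coordinate of the cut noise is subgaussian with parameter at most $H^2/\rho_j\le4g_jH^2/\rho$. The probability that any coordinate exceeds $w_j$ is therefore at most

$$2m\exp\!\big(-w_j^2\rho/(8g_jH^2)\big)\le\beta/(4m).$$

The remainder of App. C.2 is unchanged, as are the proofs of Theorems 6 and 7. ∎

### D.2 Proof of Theorem 11

Let $\mathcal F'$ run the rounds of $\mathcal F_{\mathsf{Tally}}$ with counts taken over the honest records only. After each round it shows the answers to the adversary, who aborts or supplies the values with which to continue. By the proof of Theorem 4, $\mathcal F'$ is $(\epsilon,0)$-DP.

Suppose $S_1$ is corrupt; the other case is symmetric. The simulator gives it simulated keys for the honest clients. For each query, it receives $z$ from $\mathcal F'$ and computes two values:

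- $f$, the share of the count obtained from the honest clients' keys held by $S_1$;
- $f'$, the share obtained from the keys that corrupt clients sent to $S_0$.

It sends $z-f+f'$ on behalf of $S_0$, and returns to $\mathcal F'$ the sum of this value and the adversary's message. With real keys, this is exactly the real execution, by the correctness in Lemma 1. Replacing the keys one at a time gives indistinguishability.

If neither server is corrupt, the simulator adds to $z$ a second noise draw and the evaluations of both keys of each corrupt client. In either case, a message that cannot be parsed causes an abort. So the protocol securely computes $\mathcal F'$.

When all parties follow the protocol, each answer is the true count plus two independent noise draws, and Theorem 5 applies. Each of the $O(mL)$ answers costs two elements of $\mathbb F_p$. ∎
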